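# On Duality Gaps of Set-Valued Optimization with Nonconvex Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convexlike set optimization problems with compact values and a Slater point are studied under the upper set relation, in a normed space ordered by a pointed solid convex cone. For every compact set $A$, the supremum of the Lagrangian duality gaps of problems with minimal value $A$ is shown to equal a convexity defect of $A$. Positive multipliers of rank at most one guarantee this gap, and arbitrary linear operators guarantee nothing smaller. For a fixed finite $A$ and convex problems with $k$ scenarios, any smaller guarantee requires a number of aggregated constraints exponential in $k$, even for nonlinear multipliers depending on the scenario. For positive linear multipliers, $n$ objectives and $m$ constraints ordered componentwise, $k$ scenarios and minimal values in $[0,1]^n$, the supremum is $1-1/\min\{n,m+1,k\}$.

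**Keywords.** Set optimization, Lagrangian duality, duality gap, robust multiobjective optimization.

## 1 Introduction and Preliminaries

Kuroiwa [13] proved a Lagrange multiplier theorem for set optimization in which the objective has compact convex values and the multiplier has rank one. He stated two set relations there, but treated only the lower one. Later duality results for set relations include [10, 14]; other solution concepts and other kinds of multipliers are used in [6, 9]. The upper relation underlies minmax robustness in multiobjective optimization [5, 12]. There the values are typically not convex, even for linear data, because finitely many scenarios give finite values.

We determine how much of Kuroiwa's theorem survives without convex values. The spaces are those of [13]: $Y$ is a real topological vector space and $Z\ne\{\theta\}$ is a real normed space, ordered by pointed solid convex cones $K$ and $L$. Given maps $F:X\to2^Z$ and $G:X\to2^Y$ with nonempty values, consider

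$$\text{(SP)}\qquad \text{Minimize } F(x)\quad\text{subject to } G(x)\cap(-K)\neq\emptyset .$$

Sets are compared by

$$A\le^l_L B\iff B\subset A+L,\qquad\qquad A\le^u_L B\iff A\subset B-L .$$

We write $\mathcal L(Y,Z)$ for the linear maps, and $\mathcal L_+(Y,Z)$ for the positive ones, that is, those with $T(K)\subset L$. The Lagrangian of [13] is $F(x)+T(y)$ for $(x,y)\in\mathrm{Gr}(G)$.

We always include slack in the constraint, that is, we assume $G(x)=G(x)+K$. This changes nothing for positive $T$. It makes the Lagrangian problem a relaxation of (SP) for every $T$, since $x$ is feasible exactly when $\theta\in G(x)$.

Our hypotheses are the following.

**(H1)** $F$ has compact values.

**(H2)** For $(x_1,y_1),(x_2,y_2)\in\mathrm{Gr}(G)$ and $0<\lambda<1$, some $(x,y)\in\mathrm{Gr}(G)$ satisfies
$$F(x)\le^u_L(1-\lambda)F(x_1)+\lambda F(x_2),\qquad y\le_K(1-\lambda)y_1+\lambda y_2 .$$

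**(H3)** $G(x')$ meets $-\mathrm{int}K$ for some $x'\in X$.

With convex values, and with $\le^l_L$ in (H2), these are the hypotheses of [13, Theorem 2.1]. For $\le_L^l$, convexity of the values can simply be dropped (Proposition 2.1). For $\le^u_L$, under (H1)–(H3), we obtain the following.

- The worst duality gap at a minimal value $A$ is exactly a convexity defect $\rho(A)$. Neither higher rank nor giving up positivity improves it (Theorem 3.2).
- For fixed finite $A$ and $k$ convex scenarios, the number of aggregated constraints needed to guarantee a gap of at most $\gamma\ge0$ is one if $\gamma\ge\rho(A)$. It is exponential in $k$ if $\gamma<\rho(A)$ (Theorem 3.3).
- Whenever $A-\overline L$ is not convex, a gap can occur with a single scalar constraint (Theorem 4.1).
- For componentwise orders, positive multipliers and minimal values in the unit cube, the sharp bound with $n$ objectives, $m$ constraints and $k$ scenarios is $1-1/\min\{n,m+1,k\}$ (Theorem 4.2).

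The closest earlier work known to us concerns scalarization and scalar duality gaps. Ehrgott, Ide and Schöbel [5] showed that weighted sums can miss robust efficient solutions. Bokrantz and Fredriksson [3, Example 4.2] showed the same for all strictly increasing convex scalarizations of a convex problem. These examples do not exclude operator multipliers, because the Lagrangian problem is again a set problem and need not be solved by scalarization. Our upper bound, Theorem 2.1, adapts the scalar estimates of Aubin and Ekeland [1] and of Bi and Tang [2]. The contribution of this paper is the lower bounds, which have to defeat all admissible multipliers at once.

Fix $e\in\mathrm{int}L$ and put $U=\{u\in L^+\mid\langle u,e\rangle=1\}$, where $^+$ denotes the dual cone. We use the standard function (see [7])
$$\varphi(z)=\inf\{t\mid z\in te-L\}=\max_{u\in U}\langle u,z\rangle .$$
It is continuous and sublinear, and $\varphi(z+te)=\varphi(z)+t$. Moreover $\{\varphi\le0\}=-\overline L$ and $\{\varphi<0\}=-\mathrm{int}L$. For a nonempty compact set $A$, put
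$$d_A(z)=\min_{a\in A}\varphi(z-a),\qquad \Delta(A)=\max_{a,a'\in A}\varphi(a-a').$$
Thus $\{d_A\le0\}=A-\overline L$ and $\{d_A<0\}=A-\mathrm{int}L$. In $\mathbb R^n$, the function $d_A$ is used in [3]. All compact sets below are nonempty.

## 2 Duality of $u$-Type Set Optimization

We begin with the class of problems and the quantity to be estimated.

**Definition 2.1 (Minimal Value)** A feasible $x_0$ is a *$u$-type minimal solution* if every feasible $x$ with $F(x)\le^u_LF(x_0)$ also satisfies $F(x_0)\le_L^uF(x)$. We call (SP) a *convex problem with minimal value $A$* if (H1)–(H3) hold and $A=F(x_0)$ for such an $x_0$.

We call it a *$k$-scenario problem* if, in addition, $X$ and $\mathrm{Gr}(G)$ are convex sets and $F(x)=\{f_1(x),\dots,f_k(x)\}$ with $L$-convex maps $f_i$.

Condition (H2) is automatic when $X$ and $\mathrm{Gr}(G)$ are convex and $F(x)$ consists of the values at $x$ of a family of $L$-convex maps. All examples in Sections 3 and 4 have this form, with affine maps.

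**Definition 2.2 (Duality Gap)** For a convex problem with minimal value $A$ and $T\in\mathcal L(Y,Z)$, put
$$\mathrm{gap}(T)=\sup\{\gamma\mid F(x)+T(y)\le^u_LA-\gamma e\ \text{ for some }(x,y)\in\mathrm{Gr}(G)\}.$$

Equivalently,
$$\mathrm{gap}(T)=-\inf_{(x,y)\in\mathrm{Gr}(G)}\ \max_{z\in F(x)}d_A(z+T(y)).\tag{2.1}$$
The pair $(x_0,\theta)$ shows that $\mathrm{gap}(T)\ge0$. Equality holds exactly when no $(x,y)\in\mathrm{Gr}(G)$ satisfies $F(x)+T(y)\le^u_{\mathrm{int}L}A$. This is the $u$-type form of conclusion (ii) of [13, Theorem 2.1].

Put $\psi(x)=\max_{z\in F(x)}d_A(z)$. Then
$$\psi(x)\ge0\quad\text{for every feasible }x.\tag{2.2}$$
Otherwise $F(x)\subset A-\mathrm{int}L$, and minimality gives $A\subset A-\mathrm{int}L$. This fails at a point of $A$ maximizing some $u\in U$.

**Definition 2.3 (Convexity Defect)** For compact $A$, let $\rho_j(A)$ be the supremum of $d_A(q)$ over all convex combinations $q$ of $j$ points of $A$. Put $\rho(A)=\sup_j\rho_j(A)$.

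We have $0=\rho_1(A)\le\rho_2(A)\le\cdots$. The number $\rho(A)$ is the least $t$ with $\mathrm{co}A\subset A+te-\overline L$. The $\rho_j$ are set analogues of the $j$th nonconvexities of [2].

**Lemma 2.1** *Let $A$ be compact.*

(i) *$\rho_2(A)=0\iff A-\overline L$ is convex $\iff\rho(A)=0$.*

(ii) *$\rho_j(A)\le(1-1/j)\Delta(A)$.*

(iii) *$\rho_j(A)=\rho(A)$ if $j\ge|A|$ or $j\ge\dim Z$.*

*Proof.* (i) If all segments between points of $A$ lie in $A-\overline L$, then this set is convex. If it is convex, it contains $\mathrm{co}A$.

(ii) Let $q=\sum_{i=1}^jw_ia_i$ with $w_1\ge1/j$. Sublinearity gives $\varphi(q-a_1)\le(1-w_1)\Delta(A)$.

(iii) The case $j\ge|A|$ is clear. Let $\dim Z=n$ and $q\in\mathrm{co}A$. Move $q$ in the direction $e$ as far as possible within $\mathrm{co}A$, which does not decrease $d_A$. The resulting point lies in a supporting hyperplane $H$, hence in $\mathrm{co}(A\cap H)$. By Carathéodory's theorem it is a convex combination of $n$ points of $A$. ∎

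**Lemma 2.2** *Let $W\subset\mathbb R\times Y$ be convex and contain a point $(t',y')$ with $y'\in-\mathrm{int}K$. Suppose that $t\ge c$ whenever $(t,y)\in W$ and $y\in-K$. Then some $y^*\in K^+$ satisfies $t+\langle y^*,y\rangle\ge c$ on $W$.*

*Proof.* Separate $W$ from the open convex set $(-\infty,c)\times(-\mathrm{int}K)$. This gives a nonzero $(\alpha,y^*)\in\mathbb R_+\times K^+$ with $\alpha t+\langle y^*,y\rangle\ge\alpha c$ on $W$. The point $(t',y')$ excludes $\alpha=0$. ∎

**Theorem 2.1 (Upper Bound)** *Every convex problem with minimal value $A$ has a $y^*\in K^+$ such that $T(y)=\langle y^*,y\rangle e$ satisfies $\mathrm{gap}(T)\le\rho(A)$. If $\dim Y=m$, then $\rho(A)$ may be replaced by $\rho_{m+1}(A)$.*

*Proof.* Let $W=\mathrm{co}\{(\psi(x),y)\mid(x,y)\in\mathrm{Gr}(G)\}$. Take a point
$$(t,y)=\sum_{i=1}^j\lambda_i(\psi(x_i),y_i)\in W\quad\text{with }y\in-K.$$
By induction from (H2), there is a feasible $x$ with $F(x)\subset\sum_i\lambda_iF(x_i)-L$. Since $F(x_i)\subset A+\psi(x_i)e-\overline L$, inequality (2.2) gives
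$$0\le\psi(x)\le t+\rho_j(A).$$
Hence $t\ge-\rho(A)$.

If $\dim Y=m$, first minimize $\sum_i\lambda_i\psi(x_i)$ over the probability vectors $\lambda$ with $\sum_i\lambda_iy_i=y$. An optimal vertex has at most $m+1$ nonzero entries, so $t\ge-\rho_{m+1}(A)$. In both cases Lemma 2.2 and (2.1) finish the proof. ∎

Unlike [13], we allow $y^*=\theta$. This is necessary for inactive constraints, as the minimization of $x^2$ subject to $x\le1$ shows.

For comparison, we record that the lower relation produces no gap.

**Proposition 2.1 (The Lower Relation)** *Assume (H1), (H3), and (H2) with $\le^l_L$ in place of $\le^u_L$. Let $x_0$ be minimal with respect to $\le^l_L$. Then there is $y^*\in K^+$ such that no $(x,y)\in\mathrm{Gr}(G)$ satisfies $F(x)+\langle y^*,y\rangle e\le^l_{\mathrm{int}L}F(x_0)$.*

*Proof.* Put $A=F(x_0)$. By (H2), the set
$$W=\{(t,y)\mid y\in G(x)\text{ and }A+te\subset\mathrm{co}F(x)+L\text{ for some }x\}$$
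is convex. By (H1) and (H3) it contains a point with $y\in-\mathrm{int}K$.

Suppose that $x$ gives a point $(t,y)\in W$ with $t<0$ and $y\in-K$. Repeated use of (H2) yields feasible points $x_N$ with
$$\tfrac1N\big(F(x)+\dots+F(x)\big)\subset F(x_N)+L .$$
These averages of $N$ copies converge to $\mathrm{co}F(x)$ in Hausdorff distance: take a finite net of $F(x)$ and round the weights. So $A+\frac t2e\subset F(x_N)+L$ for large $N$. Minimality then gives $A+\frac t2e\subset A+L$, which fails at a point of $A$ minimizing some $u\in U$.

Thus Lemma 2.2 applies with $c=0$ and gives $y^*$. If $(x,y)\in\mathrm{Gr}(G)$ and $A\subset F(x)+\langle y^*,y\rangle e+\mathrm{int}L$, compactness of $A$ gives $(-\varepsilon-\langle y^*,y\rangle,y)\in W$ for some $\varepsilon>0$. This contradicts the choice of $y^*$. ∎

## 3 Lagrangian Duality Gaps of $u$-Type Set Optimization

Theorem 2.1 uses only a small part of $\mathcal L(Y,Z)$. We show that, in the worst case, the remaining operators do not help.

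The first lemma serves to verify minimality. Its proof is the iteration familiar from Rådström's cancellation law.

**Lemma 3.1** *Let $A$ be compact and $D=A-\overline L$.*

(i) *If $A+z\subset D$, then $z\in-\overline L$.*

(ii) *If $0<s\le1$ and $(1-s)A+sC\subset D$, then $C\subset D$. If moreover $s\le1/2$, then $D$ contains every segment with endpoints in $C$.*

*Proof.* For (i), maximize each $u\in U$ on both sides.

For (ii), we have $(1-s)D+sC\subset D$. Let $c,c'\in C$, $c_i\in\{c,c'\}$ and $a\in A$. Iteration gives
$$\sum_{i=0}^{N-1}s(1-s)^ic_i+(1-s)^Na\in D .$$
Since $D$ is closed, $\sum_{i\ge0}s(1-s)^ic_i\in D$. A constant sequence gives $c\in D$. If $s\le1/2$, each weight $s(1-s)^i$ is at most the sum of the later weights. A greedy choice then represents every number in $[0,1]$ as a subsum of the weights, so $[c,c']\subset D$. ∎

The second lemma says that a linear map of small rank cannot detect all violations of a family of rarely violated constraints.

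**Lemma 3.2** *Let $g$ be a random vector in $\mathbb R^m$ with finitely many values. Let $\tau>0$ and $R\ge1$ satisfy $\mathbb E\exp(\tau g_i)\le1/R$ for all $i$. Then for every linear map $\Lambda$ on $\mathbb R^m$ of rank at most $R$, some value of $g$ satisfies $(g+\mathbb R^m_+)\cap\ker\Lambda\ne\emptyset$.*

*Proof.* Let $Q$ be the set of probability vectors in $(\ker\Lambda)^\perp$. By Farkas' lemma, the required property of $g$ is equivalent to $\langle\nu,g\rangle\le0$ for all $\nu\in Q$. We may assume $Q\neq\emptyset$.

Let $r=\dim\mathrm{span}\,Q\le R$. As in the proof of Auerbach's lemma, choose $\nu^1,\dots,\nu^r\in Q$ maximizing the absolute value of the determinant in $\mathrm{span}\,Q$. By Cramer's rule, each $\nu\in Q$ is a combination of these vectors with coefficients in $[-1,1]$. Hence $\nu\le\mu:=\nu^1+\dots+\nu^r$ componentwise.

Now $\mathbb E\sum_i\mu_i\exp(\tau g_i)\le r/R\le1$. Fix a value of $g$ for which this sum is at most $1$. For every $\nu\in Q$, Jensen's inequality gives
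$$\exp(\tau\langle\nu,g\rangle)\le\sum_i\nu_i\exp(\tau g_i)\le\sum_i\mu_i\exp(\tau g_i)\le1 .\qquad∎$$

The main construction follows. It has one inequality for each choice of a functional in each of $l$ positions. This pattern is modelled on the polytope of Chvátal, Cook and Hartmann [4], which cuts off every vertex of a cube by a separate inequality.

**Theorem 3.1 (Lower Bound)** *Let $A\subset Z$ be compact, let $0\le\gamma<\beta<\rho(A)$, and let $l\ge1$ be an integer. There is a convex problem with minimal value $A$ and the following properties.*

(i) *$X$ is a polytope, $Y=\mathbb R^m$ and $K=\mathbb R^m_+$ for some $m$, and $G(x)=g(x)+K$ with $g$ linear. The map $F$ is given by a family of affine maps indexed by $A\times\{1,\dots,l\}$.*

(ii) *For every linear map $\Lambda$ on $Y$ with*
$$\mathrm{rank}\,\Lambda\le\exp\!\Big(\frac{2l(\beta-\gamma)^2}{\Delta(A)^2}\Big),\tag{3.1}$$
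*there is $(x,y)\in\mathrm{Gr}(G)$ such that $\Lambda(y)=\theta$ and $F(x)\subset A-\gamma e$.*

*Proof.* **The problem.** Choose a convex combination $q=\sum_iw_ia_i$ of points of $A$ with $d_A(q)>\beta$, and put $p=q-\beta e$. For each $a\in A$, some $u\in U$ satisfies $\langle u,p-a\rangle>0$. By compactness, these functionals can be taken from a finite set $U_0\subset U$, which does not depend on $l$. Therefore
$$\max_{u\in U_0}\langle u,p-c\rangle\le0\quad\Longrightarrow\quad c\notin A-\overline L.\tag{3.2}$$

Put $C=\mathrm{co}\{a_i\}-\gamma e$ and
$$X=\{(s,sc_1,\dots,sc_l)\mid0\le s\le1,\ c_1,\dots,c_l\in C\}.$$
This is the convex hull of the origin and $\{1\}\times C^l$. For $x=(s,z_1,\dots,z_l)\in X$, define
$$F(x)=(1-s)A+\{z_1,\dots,z_l\}.$$
There is one constraint for each $\pi=(u_1,\dots,u_l)\in U_0^l$, given by
$$g_\pi(x)=\frac1l\sum_{j=1}^l\langle u_j,sp-z_j\rangle .$$
Then (i), (H1) and (H2) hold. At $s=1$ and $z_1=\dots=z_l=q-\gamma e$, every $g_\pi$ equals $\gamma-\beta<0$. So (H3) holds.

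**Minimality.** The origin $x_0$ is feasible, and $F(x_0)=A$. Any other feasible point has the form $x=(s,sc_1,\dots,sc_l)$ with $s>0$. Maximizing $g_\pi(x)$ over $\pi$ gives
$$\sum_{j=1}^l\max_{u\in U_0}\langle u,p-c_j\rangle\le0 .$$
Some term is nonpositive, so some $c_j$ lies outside $A-\overline L$ by (3.2). By Lemma 3.1(ii), $F(x)\le^u_LA$ is false. Thus $x_0$ is minimal.

**Property (ii).** Let $b_1,\dots,b_l$ be independent random points, each equal to $a_i$ with probability $w_i$. Put
$$x=(1,b_1-\gamma e,\dots,b_l-\gamma e).$$
Every outcome satisfies $F(x)\subset A-\gamma e$, and
$$g_\pi(x)=-(\beta-\gamma)+\frac1l\sum_{j=1}^l\langle u_j,q-b_j\rangle .$$
The terms $\langle u_j,q-b_j\rangle$ are independent and have mean zero. Each takes values in an interval of length $\Delta=\Delta(A)$, and $\Delta>0$ by Lemma 2.1(ii).

Hoeffding's lemma [11] states that such a variable $\xi$ satisfies $\mathbb E\exp(t\xi)\le\exp(t^2\Delta^2/8)$. With $\tau=4l(\beta-\gamma)/\Delta^2$ we obtain
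$$\mathbb E\exp(\tau g_\pi(x))\le\exp\!\Big(-\tau(\beta-\gamma)+\frac{\tau^2\Delta^2}{8l}\Big)=\exp\!\Big(-\frac{2l(\beta-\gamma)^2}{\Delta^2}\Big).$$
Lemma 3.2 gives an outcome $x$ and a point $y\in(g(x)+K)\cap\ker\Lambda$. ∎

**Theorem 3.2 (Exact Worst Gap)** *For every compact $A\subset Z$,*
$$\sup\ \inf_{T\in\mathcal L(Y,Z)}\mathrm{gap}(T)\ =\ \sup\ \inf_{T\in\mathcal L_+(Y,Z)}\mathrm{gap}(T)\ =\ \rho(A),$$
*where the suprema are over all convex problems with minimal value $A$, with $X$, $Y$ and $K$ allowed to vary.*

*Proof.* In view of Theorem 2.1, it suffices to find, for each $0\le\gamma<\rho(A)$, a problem with $\mathrm{gap}(T)\ge\gamma$ for all linear $T$. Fix $\beta\in(\gamma,\rho(A))$.

If $Z$ is finite-dimensional, take $l$ so large that the right side of (3.1) is at least $\dim Z$. Then apply Theorem 3.1 with $\Lambda=T$.

In general, take $l$ so large that the right side of (3.1) is at least $|U_0|$. Put $Z_0=\bigcap_{u\in U_0}\ker u$, and enlarge $X$ by replacing $C$ with $C+Z_0$. The verification of (H1)–(H3) and of minimality is unchanged.

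Given $T$, use $\Lambda=(u\circ T)_{u\in U_0}$. The preceding proof gives $x=(1,z_1,\dots,z_l)$ and $y\in G(x)$ with $T(y)\in Z_0$ and $F(x)\subset A-\gamma e$. The point
$$\tilde x=(1,z_1-T(y),\dots,z_l-T(y))$$
belongs to the enlarged $X$, and $g(\tilde x)=g(x)$. Hence $y\in G(\tilde x)$ and $F(\tilde x)+T(y)=F(x)\subset A-\gamma e$. ∎

In these problems $G(x_0)\cap(-K)=\{\theta\}$. For $\gamma>0$ and every $T$, the pair $(x_0,\theta)$ fails to be weakly minimal for the Lagrangian. So the weak saddle point theorem [13, Theorem 3.2] has no $u$-type counterpart at any value with $\rho(A)>0$.

One might try to reduce the gap with a separate multiplier for each scenario, or with nonlinear multipliers. The next definition allows both. It is in the spirit of surrogate duality with several aggregated constraints [8, 15], but the aggregation may have arbitrary signs.

**Definition 3.1 (Multiplier of Dimension $R$)** For a $k$-scenario problem, a *multiplier of dimension $R$* consists of a linear map $\Lambda:Y\to\mathbb R^R$ and arbitrary maps $h_1,\dots,h_k:\mathbb R^R\to Z$ with $h_i(\theta)=\theta$. Its gap is defined as in Definition 2.2, with $F(x)+T(y)$ replaced by
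$$\{f_i(x)+h_i(\Lambda(y))\mid i=1,\dots,k\}.$$
Let $R_k(A,\gamma)$ be the least $R\ge1$ such that every $k$-scenario problem with minimal value $A$ has a multiplier of dimension $R$ with gap at most $\gamma$.

For instance, if $Z=\mathbb R^n$, one linear operator for each scenario gives a multiplier of dimension $nk$.

**Theorem 3.3 (One or Exponentially Many)** *Let $A$ be finite and $k\ge|A|$. If $\gamma\ge\rho(A)$, then $R_k(A,\gamma)=1$. If $0\le\gamma<\rho(A)$, then*
$$\exp\!\Big(2\Big\lfloor\frac k{|A|}\Big\rfloor\frac{(\rho(A)-\gamma)^2}{\Delta(A)^2}\Big)\le R_k(A,\gamma)\le|A|^k .$$

*Proof.* The first assertion follows from Theorem 2.1.

For the lower bound, take $\gamma<\gamma'<\beta<\rho(A)$ and $l=\lfloor k/|A|\rfloor$. The problem of Theorem 3.1 for $\gamma',\beta,l$ has $l|A|$ scenarios, and we repeat one of them to obtain $k$. Every multiplier of dimension at most $\exp(2l(\beta-\gamma')^2/\Delta(A)^2)$ has gap at least $\gamma'>\gamma$. Now let $\gamma'\downarrow\gamma$ and $\beta\uparrow\rho(A)$.

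For the upper bound, let $\alpha=(a_1,\dots,a_k)\in A^k$ and put $\psi_\alpha(x)=\max_i\varphi(f_i(x)-a_i)$. This function is convex and at least $\psi$. By (2.2), Lemma 2.2 applies with $c=0$ to the convex set
$$\{(t,y)\mid y\in G(x)\text{ and }t\ge\psi_\alpha(x)\text{ for some }x\}.$$
It gives $y^*_\alpha$ with $\psi_\alpha(x)+\langle y_\alpha^*,y\rangle\ge0$ on $\mathrm{Gr}(G)$.

Put $\Lambda=(y^*_\alpha)_{\alpha\in A^k}$ and $h_i(v)=(\max_\alpha v_\alpha)e$. Suppose that $(x,y)\in\mathrm{Gr}(G)$ and $f_i(x)+h_i(\Lambda(y))\in a_i-te-L$ for all $i$. For the corresponding $\alpha$,
$$0\le\psi_\alpha(x)+\langle y^*_\alpha,y\rangle\le-t .$$
So this multiplier has gap zero. ∎

The upper bound is almost attained already for two objectives.

**Example 3.1** Let $L=\mathbb R^2_+$, $e=(1,1)$, $A=\{(1,0),(0,1)\}$ and $k\ge2$. Then $2^k-2\le R_k(A,0)\le2^k$.

To see this, take $X=(\mathbb R^2)^k$ and $f_i(x)=x_i$. For each $\alpha=(a_1,\dots,a_k)\in A^k$, impose
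$$g_\alpha(x)=\varepsilon_\alpha+\sum_{i=1}^k\langle2e-a_i,\ a_i-x_i\rangle\le0,$$
where $\varepsilon_\alpha=1/2$ for the two constant tuples and $\varepsilon_\alpha=0$ otherwise. Points with large coordinates satisfy (H3).

For nonconstant $\alpha$, the point $x=\alpha$ has $F(x)=A$, $g_\alpha(x)=0$, and $g_{\alpha'}(x)\le-1/2$ for $\alpha'\ne\alpha$. If a feasible $x$ satisfies $F(x)\le^u_LA$, then $x\le\alpha'$ for some $\alpha'\in A^k$. The constraint $g_{\alpha'}(x)\le0$ forces $x=\alpha'$ with $\alpha'$ nonconstant, so $F(x)=A$. Thus $A$ is a minimal value.

Suppose that $\ker\Lambda$ contains a vector $y$ with $y_\alpha=1$ for some nonconstant $\alpha$. For small $\gamma>0$ and $x_i=a_i-\gamma e$, we have $3k\gamma y\in G(x)$. The gap is then positive. A zero gap therefore forces $\dim\ker\Lambda\le2$, that is, $\mathrm{rank}\,\Lambda\ge2^k-2$.

## 4 Duality Gaps of $u$-Type Set Optimization with Few Constraints

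The problems of Section 3 have many constraints. A single constraint is enough to produce some gap at every value with positive convexity defect.

**Theorem 4.1 (Strong Duality)** *For compact $A\subset Z$, the following are equivalent.*

(i) *$A-\overline L$ is convex.*

(ii) *Every convex problem with minimal value $A$ has a $y^*\in K^+$ with $\mathrm{gap}(\langle y^*,\cdot\rangle e)=0$.*

(iii) *Every convex problem with minimal value $A$, $Y=\mathbb R$ and $K=\mathbb R_+$ satisfies $\inf_{T\in\mathcal L(\mathbb R,Z)}\mathrm{gap}(T)=0$.*

*Proof.* Lemma 2.1 and Theorem 2.1 give (i)⇒(ii), and (ii)⇒(iii) is clear.

Suppose that (i) fails. By Lemma 2.1 there are $\beta>0$ and a point $q$ on a segment with endpoints in $A$ such that $d_A(q)>\beta$. By compactness there is a finite set $U_0\subset U$ with
$$\max_{u\in U_0}\langle u,q-a\rangle>\beta\quad\text{for all }a\in A.\tag{4.1}$$
Let $N=|U_0|$, let $\bar u$ be the average of $U_0$, and put $\gamma=\beta/(2N)$. Define
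$$X=\{(0,\theta)\}\cup\{(s,z)\mid0<s\le1,\ \langle\bar u,z\rangle\le2\gamma s\},$$
$$F(s,z)=(1-s)A+sA-z,\qquad G(s,z)=2s-1+\mathbb R_+ .$$
The set $X$ is convex, and $F$ is given by affine maps indexed by $A\times A$. So (H1) and (H2) hold. The point $x_0=(0,\theta)$ satisfies (H3), and $F(x_0)=A$.

To prove that $x_0$ is minimal, suppose that $(s,z)\in X$, $0<s\le1/2$ and $F(s,z)\le^u_LA$. Since $A-z\subset F(s,z)$, Lemma 3.1(i) gives $z\in\overline L$. Hence
$$\langle u,z\rangle\le N\langle\bar u,z\rangle\le\beta s\qquad(u\in U_0).$$
Lemma 3.1(ii), with $C=A-z/s$, gives $q-z/s\in a-\overline L$ for some $a\in A$. Then $\langle u,q-a\rangle\le\beta$ for all $u\in U_0$, contrary to (4.1).

Now let $T(y)=yv$ and $c=\langle\bar u,v\rangle$. For $0<s\le1$, put $y=2s-1$ and $z=yv+(2\gamma s-yc)e$. Then $(s,z)\in X$ and
$$F(s,z)+T(y)=(1-s)A+sA-(2\gamma s-yc)e .$$
The choice $s=1$ gives $\mathrm{gap}(T)\ge2\gamma-c$. Since $d_A\le s\Delta(A)$ on $(1-s)A+sA$, letting $s\downarrow0$ gives $\mathrm{gap}(T)\ge c$. Thus $\mathrm{gap}(T)\ge\gamma$ for every $T$, and (iii) fails. ∎

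For componentwise orders and positive multipliers, the sharp bounds can be reached with few constraints.

**Theorem 4.2 (Sharp Constant)** *Let $n,m\ge1$, $Z=\mathbb R^n$, $L=\mathbb R^n_+$, $e=(1,\dots,1)$, $Y=\mathbb R^m$ and $K=\mathbb R^m_+$. Put $\Gamma=\inf_{T\in\mathcal L_+(Y,Z)}\mathrm{gap}(T)$.*

(i) *If $m\ge n-1$ and $A$ is compact, the supremum of $\Gamma$ over convex problems with minimal value $A$ is $\rho(A)$.*

(ii) *The supremum of $\Gamma$ over $k$-scenario problems with a minimal value $A\subset[0,1]^n$ is*
$$1-\frac1{\min\{n,m+1,k\}} .$$

*Proof.* The upper bounds follow from Theorem 2.1 and Lemma 2.1, since $\Delta(A)\le1$ and $|A|\le k$ in (ii). This settles (i) for $n=1$, and (ii) when the minimum equals $1$.

For the lower bounds, let $2\le r\le\min\{n,m+1\}$. Write $\delta_j$ for unit vectors and $\mathbf1$ for the all-ones vector of $\mathbb R^r$. Partition the $n$ coordinates into $r$ nonempty blocks. Let $J:\mathbb R^r\to\mathbb R^n$ repeat the $i$th coordinate on the $i$th block, and let $P:\mathbb R^n\to\mathbb R^r$ take the block averages. Both maps preserve order, and $PJ$ is the identity.

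Let $B\subset\mathbb R^r$ be compact and $0\le\beta<\rho(B)$, where $\rho(B)$ refers to $\mathbb R^r_+$ and $\mathbf1$. We construct a problem with minimal value $A=JB$ and $\Gamma\ge\beta$.

**The problem.** Choose $q\in\mathrm{co}B$ such that $p=q-\beta\mathbf1$ has $\varepsilon:=d_B(p)>0$. Put $M=\max_{b\in B}\langle\mathbf1,b-p\rangle$, and choose $0<\eta\le1/(2r)$ with $2\eta M<\varepsilon$. For $1\le j<r$, put $v_j=\delta_j-\eta\mathbf1$. Define
$$X=\Big\{(s,z,w)\in[0,1]\times\mathbb R^n\times\mathbb R^m\ \Big|\ Pz=sp-\sum_{j<r}w_jv_j\Big\},$$
$$F(s,z,w)=(1-s)A+z,\qquad G(s,z,w)=w+K .$$
Conditions (H1) and (H2) hold, and (H3) holds because $P$ is onto. The origin is feasible and has value $A$.

**Minimality.** Let $(s,z,w)$ be feasible with $F(s,z,w)\le^u_LA$. Suppose that $s>0$. Put $t_j=-w_j/s\ge0$ and $t=\sum_{j<r}t_j$. Lemma 3.1(ii) gives $z/s\in A-L$, so
$$p+\sum_{j<r}t_jv_j\le b\quad\text{for some }b\in B .$$
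A coordinate with $p_i-b_i\ge\varepsilon$ yields $\varepsilon\le\eta t$. Summing all coordinates yields $(1-r\eta)t\le M$, so $t\le2M$. This contradicts $2\eta M<\varepsilon$.

Hence $s=0$, and $z\le\theta$ by Lemma 3.1(i). But
$$\langle\mathbf1,Pz\rangle=-(1-r\eta)\sum_{j<r}w_j\ge0 .$$
So $z=\theta$ and $F(s,z,w)=A$. The origin is therefore minimal.

**The gap.** Let $T$ be positive. Put $c_j=PT(\delta_j)-v_j$ for $j<r$, and let $S=\mathrm{span}\{c_j\mid j<r\}$. All coordinates of $c_j$ other than the $j$th are at least $\eta$. Consequently, every probability vector $\nu\in S^\perp$ has $\nu_j>0$ for all $j<r$.

As in the Perron–Frobenius theorem, it follows that $S^\perp$ contains at most one probability vector. Indeed, let $\nu\ne\nu'$ be two such vectors, labelled so that $\nu'_r\ge\nu_r$. The last nonnegative point of the ray $\nu+\mathbb R_+(\nu'-\nu)$ is a probability vector in $S^\perp$ with a zero coordinate of index less than $r$. This is impossible.

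Choose $b\in B$ with $\langle\nu,b-q\rangle\ge0$ for this vector $\nu$, which is possible since $q\in\mathrm{co}B$. If there is no such $\nu$, choose any $b\in B$. By Farkas' lemma, $b-q\in S+\mathbb R^r_+$. Thus there is $w\in\mathbb R^m$ with
$$\sum_{j<r}w_jc_j\le b-q,\qquad w_j=0\quad(j\ge r).$$
Put $z=J\big(p+\sum_{j<r}w_jc_j\big)-T(w)$. Then $Pz=p-\sum_{j<r}w_jv_j$, so $(1,z,w)\in X$. The set $F(1,z,w)+T(w)$ consists of the single point
$$J\Big(p+\sum_{j<r}w_jc_j\Big)\le Jb-\beta e .$$
Hence $\mathrm{gap}(T)\ge\beta$.

For (i), take $r=n$, $J=P=\mathrm{id}$ and $B=A$. For (ii), take $r=\min\{n,m+1,k\}$ and $B=\{\mathbf1-\delta_i\mid1\le i\le r\}$, the point set of [2, Example 1]. At its barycentre, $d_B$ equals $1-1/r$. The resulting problem has $r\le k$ scenarios, and $JB\subset[0,1]^n$. ∎

**Example 4.1** Let $L=\mathbb R^2_+$, $e=(1,1)$ and $A=\{(1,0),(0,1)\}$. For $(s,w)\in[0,1]\times\mathbb R$, minimize
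$$(1-s)A+s\big(\tfrac14,\tfrac14\big)+w(-4,1)\quad\text{subject to }w\le0 .$$
After rescaling $w$, this is the preceding construction with $\beta=1/4$ and $\eta=1/5$. It has affine data, two objectives, two scenarios and one constraint. The origin is minimal, and every positive multiplier has gap at least $1/4$.

We have not determined the exact exponential rate of $R_k(A,\gamma)$ in general, nor the supremum in Theorem 4.2(i) for an arbitrary prescribed $A$ when $m<n-1$.

## References

[1] J. P. Aubin and I. Ekeland, Estimates of the Duality Gap in Nonconvex Optimization, *Math. Oper. Res.* **1** (1976), 225–245.

[2] Y. Bi and A. Tang, Refined Shapley–Folkman Lemma and Its Application in Duality Gap Estimation, arXiv:1610.05416.

[3] R. Bokrantz and A. Fredriksson, Necessary and Sufficient Conditions for Pareto Efficiency in Robust Multiobjective Optimization, *European J. Oper. Res.* **262** (2017), 682–692.

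[4] V. Chvátal, W. Cook and M. Hartmann, On Cutting-Plane Proofs in Combinatorial Optimization, *Linear Algebra Appl.* **114/115** (1989), 455–499.

[5] M. Ehrgott, J. Ide and A. Schöbel, Minmax Robustness for Multi-Objective Optimization Problems, *European J. Oper. Res.* **239** (2014), 17–31.

[6] F. García-Castaño and M. Á. Melguizo-Padial, Process-Based Lagrange Multipliers for Nonconvex Set-Valued Optimization, arXiv:2602.06186.

[7] C. Gerth and P. Weidner, Nonconvex Separation Theorems and Some Applications in Vector Optimization, *J. Optim. Theory Appl.* **67** (1990), 297–320.

[8] F. Glover, Surrogate Constraint Duality in Mathematical Programming, *Oper. Res.* **23** (1975), 434–451.

[9] A. H. Hamel and A. Löhne, Lagrange Duality in Set Optimization, *J. Optim. Theory Appl.* **161** (2014), 368–397.

[10] E. Hernández and L. Rodríguez-Marín, Lagrangian Duality in Set-Valued Optimization, *J. Optim. Theory Appl.* **134** (2007), 119–134.

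[11] W. Hoeffding, Probability Inequalities for Sums of Bounded Random Variables, *J. Amer. Statist. Assoc.* **58** (1963), 13–30.

[12] J. Ide, E. Köbis, D. Kuroiwa, A. Schöbel and C. Tammer, The Relationship between Multi-Objective Robustness Concepts and Set-Valued Optimization, *Fixed Point Theory Appl.* **2014**:83.

[13] D. Kuroiwa, On Duality of Set-Valued Optimization, *RIMS Kôkyûroku* **1071** (1998), 12–16.

[14] C. S. Lalitha and M. Dhingra, Approximate Lagrangian Duality and Saddle Point Optimality in Set Optimization, *RAIRO Oper. Res.* **51** (2017), 819–831.

[15] B. Müller, G. Muñoz, M. Gasse, A. Gleixner, A. Lodi and F. Serrano, On Generalized Surrogate Duality in Mixed-Integer Nonlinear Programming, arXiv:1912.00356.
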